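# A Sharp Log-Harnack Inequality for the JKO Scheme of the Entropy and the Stability of Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a density obtained by regularised optimal transport depends on the data, when the data are compared in a Wasserstein metric and the densities in a strong error measure. The main result concerns the JKO scheme for the entropy on $\mathbb R^d$ or on a bounded convex domain. For arbitrary step sizes with sum $t$, the relative entropy of two discrete solutions is at most $W_2^2/(2t)$, where $W_2$ is the distance of the initial measures. On $\mathbb R^d$ we find the optimal constant for every sequence of steps. We also prove dimension-free Harnack inequalities of Wang's type, with every power $p>1$ for one step and with $p>9$ uniformly in the number of equal steps.

For a single step, we prove the quadratic Bregman estimate used by Burger, Franek and Schönlieb for regularisers that are convex both in the usual sense and along generalized geodesics. We disprove it, in one dimension, for the three first-order regularisers they consider. Finally, we obtain a sharp Bregman estimate between two solutions of the fast diffusion equation with finite second moments, for exponents $m<1$ with $m\ge 1-1/d$ and $m>d/(d+2)$.

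**AMS Subject Classification:** 49Q22, 65J20, 35K55, 62G07

**Keywords:** Optimal transport, JKO scheme, Harnack inequality, Bregman distance, Density estimation.

## 1 Introduction

Burger, Franek and Schönlieb [7] proposed to turn a probability measure $\nu$, for instance an empirical measure, into a density by computing

$$J_\epsilon\nu\in\operatorname{argmin}_u\Big[\tfrac12W_2(u,\nu)^2+\epsilon E(u)\Big].\tag{1.1}$$

They consider five regularisers. Two are of order zero, the entropy and the squared Lebesgue norm,

$$\int_\Omega u\log u\,dx,\qquad \frac12\int_\Omega u^2\,dx.\tag{1.2}$$

Three are of first order, the total variation, the Dirichlet energy and the Fisher information,

$$|Du|(\Omega),\qquad \frac12\int_\Omega|\nabla u|^2dx,\qquad\int_\Omega\frac{|\nabla u|^2}{u}\,dx.\tag{1.3}$$

The purpose of the method is to convert weak closeness of data into strong closeness of densities. The error analysis in [7, (2.33)] expresses this by the estimate

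$$D_E(J_\epsilon\nu_1,J_\epsilon\nu_2)\le\frac1\epsilon W_2(\nu_1,\nu_2)^2\tag{1.4}$$

for the symmetric Bregman distance $D_E$. However, (1.4) is not proved there. Theorem 2.7 of [7] is stated without the square, and its proof applies the Kantorovich–Rubinstein theorem to $|x-y|^2$, which is not a metric. What that argument gives on a bounded convex domain is $\epsilon D_E\le\operatorname{diam}(\Omega)W_1$. Related estimates, also linear in the distance, can be found in [5].

Iterating (1.1) gives the scheme of Jordan, Kinderlehrer and Otto [15], which is interpreted in [7] as a diffusion filter. This raises a second question. Does the smoothing effect of the steps add up, so that $\epsilon$ in (1.4) can be replaced by the total time?

**State of the art.** For the heat semigroup $P_t$, with $\mathrm{KL}$ denoting relative entropy, one has

$$\mathrm{KL}(P_t\nu_1|P_t\nu_2)\le \frac{W_2(\nu_1,\nu_2)^2}{4t}.\tag{1.5}$$

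This is the log-Harnack inequality of Bobkov, Gentil and Ledoux [6], a limiting case of Wang's dimension-free Harnack inequality [23]. Altschuler and Chewi [1] obtain such inequalities for Markov chains by distributing a shift over the steps. In these results the evolution is linear, so it suffices to treat point masses. The map $J_\epsilon$ is nonlinear and has no transition kernel.

For $J_\epsilon$, contraction in $L^1$ is known for internal energies [14]. Contraction in $W_2$ was studied in [8, 12], and was recently proved in [9] for functionals that are convex along generalized geodesics. Convergence of the iterates to equilibrium is analysed in [13]. Harnack inequalities of Li–Yau type, which concern a single discrete solution, are proved in [17, 11]. A neighbouring problem is the Lipschitz stability of Brenier potentials with a fixed source [18, 20].

**Gradient flows.** Let $E$ be the entropy on $\mathbb R^d$ or on a bounded convex domain. For measures $\nu_1,\nu_2$ with finite second moments put

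$$\rho^i_0=\nu_i,\qquad\rho^i_k=J_{\tau_k}\rho^i_{k-1},\qquad t=\tau_1+\dots+\tau_n.\tag{1.6}$$

Our main result, Theorem 3.5, states that

$$\mathrm{KL}(\rho_n^1|\rho_n^2)\le\frac{W_2(\nu_1,\nu_2)^2}{2t}.\tag{1.7}$$

There is no restriction on the steps, the dimension or the regularity of the data. Note that a one-step estimate combined with contraction only gives a constant of order $1/\tau_k$, which is useless for small steps.

On $\mathbb R^d$ we can replace $t$ in (1.7) by the variance $\sigma_n^2\in[t,2t]$ of the self-similar discrete solution. This constant is optimal for every sequence of steps, and it tends to the constant of (1.5) as the steps shrink. Theorem 3.7 gives Harnack inequalities with powers for data that are close in $W_\infty$. The main new ingredient is Proposition 3.3, which takes the place of the transition kernel.

The same strategy yields a sharp analogue of (1.5) for the fast diffusion equation with $m\geq 1-1/d$ and $m>d/(d+2)$ (Theorem 4.1). To our knowledge this is new even in continuous time.

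**Stability of one step.** We also decide (1.4) for all five regularisers, see Table 1.

| Regulariser | Estimate (1.4) | Reference |
|---|---|---|
| Entropy | True, sharp on $\mathbb R^d$ | Theorem 2.3 |
| Squared Lebesgue norm | True, sharp on $\mathbb R^d$ | Theorem 2.3 |
| Total variation | False with any constant, $d=1$ | Section 5.1 |
| Dirichlet energy | False with any constant, $d=1$ | Section 5.3 |
| Fisher information | False with any constant, $d=1$ | Section 5.4 |

*Table 1: Validity of the quadratic stability estimate on convex domains.*

**Organization of the paper.** Section 2 treats one step for a general regulariser, with an application to random sampling. Section 3 contains the Harnack inequalities for the JKO scheme. Section 4 deals with fast diffusion, and Section 5 with the first-order regularisers.

## 2 Analysis of the Variational Problem

### 2.1 Preliminaries

Throughout, $\Omega$ is either $\mathbb R^d$ or a bounded open convex subset. We write $\mathbb P_2$ for the probability measures on $\overline\Omega$ with finite second moment, and identify absolutely continuous measures with their densities. We use Brenier's theorem and the gluing lemma without comment [2, 21].

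**Definition 1.** A functional $E:\mathbb P_2\to(-\infty,\infty]$ is *$\alpha$-admissible*, $\alpha\in\mathbb R$, if it is lower semicontinuous, is bounded below on bounded sets, has dense domain, and is $\alpha$-convex along generalized geodesics.

The last condition means the following. For all $\nu\in\mathbb P_2$ and $w_0,w_1\in\operatorname{dom}E$ there are random variables $Y\sim\nu$, $X_0\sim w_0$, $X_1\sim w_1$ such that both pairs $(Y,X_i)$ are optimal couplings and the law $w_s$ of $(1-s)X_0+sX_1$ satisfies

$$E(w_s)\le(1-s)E(w_0)+sE(w_1)-\frac\alpha2s(1-s)\,\mathbf E|X_0-X_1|^2,\qquad 0\le s\le1.$$

Both functionals in (1.2) are $0$-admissible. Adding $\int V\,du$, with $\nabla V$ Lipschitz and $D^2V\ge\alpha$, makes them $\alpha$-admissible. See [2, Propositions 9.3.2 and 9.3.9]; singular base measures $\nu$ are covered by approximation and lower semicontinuity.

**Definition 2.** If $E$ is convex in the usual sense, its Bregman distances are

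$$D_E(w|u)=\lim_{s\downarrow0}\frac{(1-s)E(u)+sE(w)-E((1-s)u+sw)}{s},\qquad D_E(u,w)=D_E(w|u)+D_E(u|w).$$

For differentiable $E$ we have $D_E(u,w)=\langle E'(u)-E'(w),u-w\rangle$. The limit is monotone, so for integral functionals it can be taken under the integral. For the two functionals in (1.2), $D_E(w|u)$ equals $\mathrm{KL}(w|u)$ and $\frac12\|w-u\|_{L^2}^2$, respectively.

A function $\phi$ is called $\lambda$-convex if $\phi-\frac\lambda2|x|^2$ is convex.

**Lemma 2.1.** *Let $\phi:\Omega\to\mathbb R$ be $\lambda$-convex, $\lambda\ge0$, with $\nabla\phi\in\overline\Omega$ and $|\nabla\phi|\le C(1+|x|)$ a.e. Put $\varphi=\frac12|x|^2-\phi$. Let $w\in\mathbb P_2$ be a density and $\mu=(\nabla\phi)_\#w$. Then for all $z,\bar\mu\in\mathbb P_2$,*

$$\int\varphi\,d(z-w)\le\frac12W_2(z,\bar\mu)^2-\frac12W_2(w,\bar\mu)^2+\frac1{2\lambda}W_2(\mu,\bar\mu)^2.\tag{2.1}$$

*For $\lambda=0$ we require $\bar\mu=\mu$ and omit the last term. In particular, for any $E$, if $w$ minimises $\epsilon E(u)+\int\varphi\,du$, then $w$ solves (1.1) with datum $\mu$.*

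*Proof.* Let $X\sim w$ and $Y=\nabla\phi(X)$. Couple $\bar Y\sim\bar\mu$ optimally with $Y$, and $X'\sim z$ optimally with $\bar Y$. By $\lambda$-convexity,

$$\varphi(X')-\varphi(X)\le\tfrac12|X'-\bar Y|^2-\tfrac12|X-\bar Y|^2+(\bar Y-Y)\cdot(X'-X)-\tfrac\lambda2|X'-X|^2.$$

The last two terms add up to at most $|\bar Y-Y|^2/(2\lambda)$, and they vanish if $\lambda=0$ and $\bar\mu=\mu$. Take expectations and use $\mathbf E|X-\bar Y|^2\ge W_2(w,\bar\mu)^2$. ∎

### 2.2 The Excess Functional

Let $E$ be $\alpha$-admissible and $\kappa:=1+\alpha\epsilon>0$. Then (1.1) has a unique solution [2, Theorem 4.1.2]. For $w\in\operatorname{dom}E$ we define the *excess*

$$G(w,\nu)=\tfrac12W_2(w,\nu)^2+\epsilon E(w)-\min_u\Big[\tfrac12W_2(u,\nu)^2+\epsilon E(u)\Big]\ge0.$$

With the coupling of Definition 1,

$$G(w_s,\nu)\le(1-s)G(w_0,\nu)+sG(w_1,\nu)-\frac\kappa2s(1-s)\,\mathbf E|X_0-X_1|^2.\tag{2.2}$$

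Take $w_0=w$ and $w_1=J_\epsilon\nu$, divide by $1-s$ and let $s\to1$. This gives the familiar growth estimate

$$G(w,\nu)\ge\frac\kappa2\mathbf E|X_0-X_1|^2\ge\frac\kappa2W_2(w,J_\epsilon\nu)^2.\tag{2.3}$$

The second inequality in (2.5) below is the contraction theorem of [9], which also starts from (2.3). We need the form (2.4) and therefore include a proof, without claiming priority for this step.

**Proposition 2.2.** *For $w\in\operatorname{dom}E$ and $\nu_0,\nu_1\in\mathbb P_2$,*

$$\Big|\sqrt{2G(w,\nu_1)}-\sqrt{2G(w,\nu_0)}\Big|\le\kappa^{-1/2}\,W_2(\nu_0,\nu_1).\tag{2.4}$$

*Consequently,*

$$G(J_\epsilon\nu_0,\nu_1)\le\frac{W_2(\nu_0,\nu_1)^2}{2\kappa},\qquad W_2(J_\epsilon\nu_0,J_\epsilon\nu_1)\le\frac{W_2(\nu_0,\nu_1)}\kappa.\tag{2.5}$$

*Proof.* Let $(Y_0,Y_1)$ be an optimal coupling of $\nu_0$ and $\nu_1$. Put $Z=Y_1-Y_0$, and let $\nu_r$ be the law of $Y_r=Y_0+rZ$. Then $g(r):=G(w,\nu_r)=A(r)-B(r)$, where $A(r)$ and $B(r)$ are infima of

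$$\tfrac12\mathbf E|X-Y_r|^2+\epsilon E(\operatorname{law}X)\tag{2.6}$$

over couplings of $X$ with $(Y_0,Y_1)$. For $A$ the law of $X$ is $w$, and for $B$ it is free.

All functions (2.6) are quadratic polynomials in $r$ with the same leading term. After subtracting this term, $A$ and $B$ are finite, concave and upper semicontinuous. Hence they are continuous on $[0,1]$ and locally Lipschitz in $(0,1)$. At a point of differentiability, each has the same derivative as any polynomial attaining the infimum there.

Fix a point $r$ at which both are differentiable. Take the coupling of Definition 1 with base $Y_r$, $X_0\sim w$ and $X_1\sim J_\epsilon\nu_r$, and glue it to $(Y_0,Y_1)$. Then $X_0$ attains $A(r)$ and $X_1$ attains $B(r)$. By (2.3),

$$|g'(r)|=|\mathbf E\,(X_1-X_0)\cdot Z|\le\sqrt{2g(r)/\kappa}\;W_2(\nu_0,\nu_1).$$

Integrating the derivative of $\sqrt{2g+\eta}$ and letting $\eta\downarrow0$ proves (2.4). For (2.5), use $G(J_\epsilon\nu_0,\nu_0)=0$ and then (2.3). ∎

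### 2.3 Stability

**Theorem 2.3.** *Let $E$ be $\alpha$-admissible and convex in the usual sense, and let $1+\alpha\epsilon>0$. Then for all $\nu_1,\nu_2\in\mathbb P_2$,*

$$D_E(J_\epsilon\nu_1|J_\epsilon\nu_2)\le\frac{W_2(\nu_1,\nu_2)^2}{2\epsilon(1+\alpha\epsilon)}.$$

*In particular, (1.4) holds for both regularisers in (1.2). For each of them the constant is optimal on $\mathbb R^d$.*

*Proof.* Let $u=J_\epsilon\nu$ and $w\in\operatorname{dom}E$. Since $u$ is a minimiser and $W_2(\cdot,\nu)^2$ is convex in the usual sense,

$$0\le\tfrac12W_2(w,\nu)^2-\tfrac12W_2(u,\nu)^2+\epsilon\,\frac{E((1-s)u+sw)-E(u)}s.$$

Letting $s\downarrow0$ gives

$$\epsilon D_E(w|J_\epsilon\nu)\le G(w,\nu).\tag{2.7}$$

The estimate now follows from (2.5).

For optimality we use the self-similar solutions of [7, Section 3]. For the entropy, $J_\epsilon\delta_y$ is the Gaussian $N(y,\epsilon I)$, so (1.4) is an equality for two point masses. For the squared Lebesgue norm, $J_\epsilon\delta_y=u(\cdot-y)$ with $u=(c-|x|^2/(2\epsilon))_+$. As $h\to0$,

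$$h^{-2}\|u(\cdot-he_1)-u\|_{L^2}^2\to\int(\partial_1u)^2dx=\frac1\epsilon.\qquad ∎$$

### 2.4 Random Sampling

Let $E$ be as in Theorem 2.3 with $\alpha=0$, and let $\nu^N$ be the empirical measure of $N$ samples from a density $\hat u\in\mathbb P_2$. Taking expectations in (1.4) proves [7, (2.33)].

Suppose in addition that the following source condition holds: $\hat u$ minimises $E(u)-\int\hat p\,du$, where $\phi=\frac12|x|^2+\epsilon\hat p$ satisfies the assumptions of Lemma 2.1. Then $\hat u=J_\epsilon((\nabla\phi)_\#\hat u)$, and the triangle inequality gives

$$D_E(J_\epsilon\nu^N,\hat u)\le\frac1\epsilon\Big(W_2(\nu^N,\hat u)+\epsilon\|\nabla\hat p\|_{L^2(\hat u)}\Big)^2.$$

This is an explicit version of the bound announced in [7, (2.34)].

## 3 Harnack Inequalities for the JKO Scheme

In this section

$$E(u)=\int_\Omega(u\log u+Vu)\,dx,\tag{3.1}$$

where $V\in C^1(\mathbb R^d)$ has a Lipschitz gradient and $D^2V\ge\alpha$. We write $\tau$ for $\epsilon$ and always assume $\kappa=1+\alpha\tau>0$.

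### 3.1 Optimality Conditions and Reweighting

**Lemma 3.1.** *Let $u=J_\tau\nu$. Then $u>0$ in $\Omega$, and*

$$\phi=\tfrac12|x|^2+\tau(\log u+V)\tag{3.2}$$

*is convex. The map $T=\nabla\phi$ transports $u$ to $\nu$ and satisfies $|T|\le C(1+|x|)$.*

*Proof.* By (2.7), $\mathrm{KL}(w|u)<\infty$ for the uniform density $w$ on any ball in $\Omega$. Thus $u>0$ a.e., and the Brenier potential $\phi$ from $u$ to $\nu$ is finite and locally Lipschitz in $\Omega$.

Variations along compactly supported vector fields give the usual equation $\tau\nabla u=(\nabla\phi-x-\tau\nabla V)u$ in distributions [15]. Hence $u\exp(V+(\frac12|x|^2-\phi)/\tau)$ is constant. After adding a constant to $\phi$ this is (3.2).

If $\Omega$ is bounded, so is $T$. If $\Omega=\mathbb R^d$, then $e^{\phi(x)/\tau}$ is at most its average over the unit ball around $x$. By (3.2) and $\int u=1$, this average is at most $e^{C(1+|x|^2)}$. A convex function of at most quadratic growth has a gradient of at most linear growth. ∎

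With $\varphi=\frac12|x|^2-\phi$ we therefore have

$$\tau\,\mathrm{KL}(w|u)=\tau E(w)+\int\varphi\,dw\qquad\text{for all }w\in\mathbb P_2.\tag{3.3}$$

In particular, $\mathrm{KL}(w|u)$ is finite exactly for $w\in\operatorname{dom}E$.

**Lemma 3.2.** *Let $u=J_\tau\nu$ and let $T$ be as above.*

*(i) Let $w,z\in\operatorname{dom}E$ and $\mu=T_\#w$. Then $\mathrm{KL}(\mu|\nu)\le\mathrm{KL}(w|u)$, and*

$$\tau\,\mathrm{KL}(z|u)-\tau\,\mathrm{KL}(w|u)\le G(z,\mu)-G(w,\mu),\tag{3.4}$$

$$G(w,\mu)\le\tau\,\mathrm{KL}(w|u).\tag{3.5}$$

*(ii) Every $\mu\in\mathbb P_2$ with $\mathrm{KL}(\mu|\nu)<\infty$ has a lift, that is, a density $w\in\operatorname{dom}E$ with $T_\#w=\mu$ and $\mathrm{KL}(w|u)=\mathrm{KL}(\mu|\nu)$.*

*Proof.* (i) The first claim is the data processing inequality. Inequality (3.4) follows from (3.3) and (2.1). Taking $z=J_\tau\mu$ in (3.4) gives (3.5).

(ii) Write $\mu=r\nu$ and put $w=(r\circ T)u$. Only the finiteness of the second moment of $w$ needs proof. Let $\mu_j$ and $w_j$ be obtained by replacing $r$ with $\min(r,j)$ and normalising. Then $w_j\in\operatorname{dom}E$, and (2.3) and (3.5) give

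$$\tfrac\kappa2W_2(w_j,J_\tau\mu_j)^2\le\tau\,\mathrm{KL}(\mu_j|\nu).$$

The right-hand side is bounded in $j$, and $J_\tau\mu_j$ is bounded in $\mathbb P_2$ by (2.5). Fatou's lemma concludes the proof. ∎

### 3.2 A Shifted One-Step Inequality

The next estimate allows a perturbation of the data to be split into a reweighting and a displacement. The reweighting enters with coefficient exactly one, which is what permits iteration.

**Proposition 3.3.** *Let $\nu\in\mathbb P_2$, and suppose that the potential (3.2) of $J_\tau\nu$ is $\lambda$-convex with $\lambda\ge0$. The choice $\lambda=0$ is always possible. Then for all $\mu,\mu'\in\mathbb P_2$ and $z\in\operatorname{dom}E$,*

$$\mathrm{KL}(z|J_\tau\nu)\le\mathrm{KL}(\mu|\nu)+\frac1\tau G(z,\mu),\tag{3.6}$$

$$\mathrm{KL}(J_\tau\mu'|J_\tau\nu)\le\mathrm{KL}(\mu|\nu)+\frac{W_2(\mu,\mu')^2}{2\tau(\kappa+\lambda)}.\tag{3.7}$$

*Proof.* We may assume $\mathrm{KL}(\mu|\nu)<\infty$. Let $w$ be the lift of $\mu$. Then (3.6) follows from (3.4), and together with (2.5) it gives (3.7) for $\lambda=0$.

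Let $\lambda>0$ and $\bar\mu\in\mathbb P_2$. By (3.3), (2.1) and (2.5),

$$
\begin{aligned}
\tau\,\mathrm{KL}(J_\tau\mu'|J_\tau\nu)-\tau\,\mathrm{KL}(\mu|\nu)
&\le G(J_\tau\mu',\bar\mu)-G(w,\bar\mu)+\frac{W_2(\mu,\bar\mu)^2}{2\lambda}\\
&\le\frac{W_2(\mu',\bar\mu)^2}{2\kappa}+\frac{W_2(\mu,\bar\mu)^2}{2\lambda}.
\end{aligned}
$$

Choose $\bar\mu$ on a geodesic from $\mu'$ to $\mu$, dividing it in the ratio $\kappa:\lambda$. ∎

### 3.3 Self-Similar Solutions and Semiconvexity

Let $\Omega=\mathbb R^d$ and $V=0$. By Lemma 2.1, $J_\tau N(y,a^2I)=N(y,b^2I)$ if $b-\tau/b=a$. The scheme started from $\delta_y$ therefore produces $N(y,\sigma_k^2I)$, where

$$\sigma_0=0,\qquad\sigma_k-\frac{\tau_k}{\sigma_k}=\sigma_{k-1},\qquad\sigma_k>0.\tag{3.8}$$

These solutions are extremal for semiconvexity. Estimates of this type on the torus are due to Lee [17] and Coudreuse [11]. We give a proof of the form needed on $\mathbb R^d$, using the classical maximum principle for second differences.

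**Lemma 3.4.** *Let $\Omega=\mathbb R^d$ and $V=0$. For every $\rho_0\in\mathbb P_2$ and $k\ge1$, the iterate $\rho_k=J_{\tau_k}\rho_{k-1}$ is such that $\log\rho_k+|x|^2/(2\sigma_k^2)$ is convex.*

*Proof.* For $k=1$ this is Lemma 3.1. For the induction step, suppose that $\log\nu+|y|^2/(2a^2)$ is convex with $a>0$. Let $u=J_\tau\nu$ and $b-\tau/b=a$.

*Step 1: the periodic problem.* Let $\nu_R=\sum_{l\in\mathbb Z^d}\nu(\cdot+Rl)$. Sums of log-convex functions are log-convex, and $\nu_R$ is finite a.e. Hence $\log\nu_R+|y|^2/(2a^2)$ is finite and convex.

Let $u_R$ solve (1.1) on the torus $\mathbb R^d/R\mathbb Z^d$ with datum $\nu_R$. As in Lemma 3.1, $\phi_R=\frac12|x|^2+\tau\log u_R$ is convex and $\nabla\phi_R$ is the optimal map. Both periodic densities are positive and Lipschitz, so $\nabla\phi_R$ is a $C^1$ diffeomorphism [10]. Let $\phi_R^*$ be the Legendre transform. The function $\psi=\phi_R^*-\frac12|y|^2$ is periodic and $C^2$, and the Monge–Ampère equation reads

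$$\tau\log\det(I+D^2\psi)=\tau\log\nu_R+\psi+\tfrac12|\nabla\psi|^2.\tag{3.9}$$

Put $c=b/a-1>0$, so that $c+c^2=\tau/a^2$. Write $\Delta_hf(y)=f(y+h)+f(y-h)-2f(y)$. The function $\Theta(y,h)=\Delta_h\psi(y)-c|h|^2$ attains its maximum. At a maximum point,

$$\nabla\psi(y\pm h)=\nabla\psi(y)\pm ch,\qquad\Delta_hD^2\psi(y)\le0.$$

Apply $\Delta_h$ to (3.9). Since $\log\det$ is concave and increasing, we obtain

$$0\ge-\frac\tau{a^2}|h|^2+\Delta_h\psi(y)+c^2|h|^2=\Theta(y,h).$$

Thus $\Theta\le0$ everywhere and $D^2\psi\le c$. This means $D^2\phi_R\ge a/b=1-\tau/b^2$, so $\log u_R+|x|^2/(2b^2)$ is convex.

*Step 2: the limit $R\to\infty$.* The density $w_R=(\mathrm{id}+\nabla\psi)_\#\nu$ has periodisation $u_R$. Its distance to $\nu$ is at most the torus distance of $u_R$ to $\nu_R$. Since $w_R\le u_R$, its entropy is at most the torus entropy of $u_R$.

Conversely, let $w$ have compact support. For large $R$, periodisation preserves its entropy and does not increase its distance to the datum. By minimality of $u_R$ it follows that $\limsup_R G(w_R,\nu)\le G(w,\nu)$. Taking for $w$ the normalised restrictions of $u$ to large balls, we get $G(w_R,\nu)\to0$.

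By (2.7) and Pinsker's inequality, $w_R\to u$ in $L^1$. The integral of $u_R-w_R\geq 0$ over $[-R/2,R/2]^d$ equals the mass of $w_R$ outside this cube, so $u_R\to u$ in $L^1_{loc}$. Along a subsequence the convergence holds a.e., and convexity passes to the continuous limit. ∎

### 3.4 The Log-Harnack Inequality

**Theorem 3.5.** *Let $E$ be given by (3.1), let $\nu_1,\nu_2\in\mathbb P_2$, and let $\tau_1,\dots,\tau_n>0$ satisfy $\kappa_k:=1+\alpha\tau_k>0$. Define $\rho_k^i$ by (1.6).*

*(i) We have*

$$\mathrm{KL}(\rho_n^1|\rho_n^2)\le\frac{W_2(\nu_1,\nu_2)^2}{2A_n},\qquad A_n=\sum_{k=1}^n\tau_k\kappa_k\prod_{j<k}\kappa_j^2.$$

*For $\alpha=0$ this is (1.7).*

*(ii) If $\Omega=\mathbb R^d$ and $V=0$, then with $\sigma_n$ from (3.8),*

$$\mathrm{KL}(\rho_n^1|\rho_n^2)\le\frac{W_2(\nu_1,\nu_2)^2}{2\sigma_n^2}.$$

*Equality holds whenever $\nu_1$ and $\nu_2$ are point masses.*

*Proof.* Write $W=W_2(\nu_1,\nu_2)$. Let $(w_0^s)_{0\le s\le1}$ be a geodesic from $\nu_2$ to $\nu_1$, and put $w_k^s=J_{\tau_k}w_{k-1}^s$. By (2.5),

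$$W_2(w_{k-1}^s,w_{k-1}^{s'})\le|s-s'|\,W\prod_{j<k}\kappa_j^{-1}.$$

Suppose that the potential (3.2) of $\rho_k^2$ is $\lambda_k$-convex, $\lambda_k\ge0$. Set

$$c_k=\tau_k(\kappa_k+\lambda_k)\prod_{j<k}\kappa_j^2,\qquad s_k=\frac{c_1+\dots+c_k}{c_1+\dots+c_n},\qquad s_0=0.$$

Apply (3.7) with $\nu=\rho^2_{k-1}$, $\mu=w_{k-1}^{s_{k-1}}$ and $\mu'=w_{k-1}^{s_k}$. This gives

$$\mathrm{KL}(w_k^{s_k}|\rho_k^2)\le\mathrm{KL}(w_{k-1}^{s_{k-1}}|\rho_{k-1}^2)+\frac{(s_k-s_{k-1})^2W^2}{2c_k}.$$

Since $w_0^0=\rho_0^2$ and $w_n^1=\rho_n^1$, summation yields $\mathrm{KL}(\rho_n^1|\rho_n^2)\le W^2/(2\sum_kc_k)$. The choice $\lambda_k=0$ proves (i).

In case (ii), Lemma 3.4 allows $\lambda_k=1-\tau_k/\sigma_k^2=\sigma_{k-1}/\sigma_k$. As $\tau_k=\sigma_k(\sigma_k-\sigma_{k-1})$, we get $c_k=\sigma_k^2-\sigma_{k-1}^2$, and the sum telescopes. For point masses the iterates are $N(y_i,\sigma_n^2I)$, which gives equality. ∎

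**Remark.** By duality, (1.7) says that for every bounded measurable $f$ with $\inf f>0$,

$$\int\log f\,d\rho_n^1\le\log\int f\,d\rho_n^2+\frac{W_2(\nu_1,\nu_2)^2}{2t}.$$

By Pinsker's inequality it implies $\|\rho_n^1-\rho_n^2\|_{L^1}\le W_2(\nu_1,\nu_2)/\sqrt t$.

From (3.8) we have $\sigma_k^2-\sigma_{k-1}^2=2\tau_k-\tau_k^2/\sigma_k^2\geq\tau_k$. With $\bar\tau=\max_k\tau_k$ this gives

$$0\le2t-\sigma_n^2\le\int_0^t\min(1,\bar\tau/r)\,dr=\bar\tau\,(1+\log(t/\bar\tau)).$$

So the optimal constant equals $1/(2t)$ for one step and tends to $1/(4t)$ as $\bar\tau\to0$.

### 3.5 Harnack Inequalities with Powers

In this subsection $V$ is convex, and we take $\alpha=0$. We first prove a reverse counterpart of (3.6).

**Lemma 3.6.** *Let $u=J_\tau\nu$ and $w\in\operatorname{dom}E$. There is $\mu\in\mathbb P_2$ with*

$$\mathrm{KL}(\mu|\nu)+\frac1{8\tau}W_2(w,J_\tau\mu)^2\le\mathrm{KL}(w|u).$$

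*Proof.* Let $w'$ minimise $\tau\,\mathrm{KL}(\cdot|u)+\frac12W_2(\cdot,w)^2$. It exists by tightness and lower semicontinuity. Put $\ell=W_2(w,w')$ and $\mu=T_\#w'$. By Lemma 3.2(i) and comparison with $w$,

$$\tau\,\mathrm{KL}(\mu|\nu)+\tfrac12\ell^2\le\tau\,\mathrm{KL}(w|u).$$

It remains to show that $W_2(w,J_\tau\mu)\le2\ell$. By minimality and (3.4), every $z\in\operatorname{dom}E$ satisfies

$$G(w',\mu)+\tfrac12\ell^2\le G(z,\mu)+\tfrac12W_2(z,w)^2.$$

Take for $z$ the point $w_s$ of the generalized geodesic from $w'$ to $J_\tau\mu$ with base $\mu$, and let $L^2=\mathbf E|X_0-X_1|^2$. Then $W_2(w_s,w)\le\ell+sL$. Using (2.2) and letting $s\downarrow0$, we find $G(w',\mu)+\frac12L^2\le\ell L$. By (2.3) this forces $L\le\ell$. Hence $W_2(w,J_\tau\mu)\le\ell+L\le2\ell$. ∎

Recall that $W_\infty(\nu_1,\nu_2)\le\delta$ means that some coupling is concentrated on $\{|y_1-y_2|\le\delta\}$.

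**Theorem 3.7.** *Let $E$ be given by (3.1) with $V$ convex. Let $\nu_1,\nu_2\in\mathbb P_2$ with $W_\infty(\nu_1,\nu_2)\le\delta$. Consider (1.6) with $n$ equal steps $\tau$, so that $t=n\tau$. Then for all measurable $f\ge0$,*

$$\Big(\int f\,d\rho_n^1\Big)^p\le\exp\Big(C_p\frac{\delta^2}t\Big)\int f^p\,d\rho_n^2\tag{3.10}$$

*in each of the following cases:*

*(i) $n$ is arbitrary, $p>9$ and $C_p=\frac{p}{2(p-9)}$;*

*(ii) $n=1$, $p>1$ and $C_p=2q^3$, where $q=p/(p-1)$.*

*Proof.* Let $q=p/(p-1)$. By Hölder's inequality, (3.10) holds with the exponential factor $e^{R_q}$, where

$$R_q=\frac1{q-1}\log\int(\rho_n^1)^q(\rho_n^2)^{1-q}dx$$

is the Rényi divergence. We use the standard variational bound

$$R_q\le\sup_{w\in\operatorname{dom}E}\big[\mathrm{KL}(w|\rho_n^2)-p\,\mathrm{KL}(w|\rho_n^1)\big].\tag{3.11}$$

It follows by taking $w$ proportional to $(\rho_n^1)^q(\rho_n^2)^{1-q}$ on increasing compact subsets of $\Omega$.

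The assumption on the data enters through the following property. For every $\mu\in\mathbb P_2$ with $\mu=r\nu_1$ there is $\tilde\mu\in\mathbb P_2$ with

$$W_2(\mu,\tilde\mu)\le\delta,\qquad\mathrm{KL}(\tilde\mu|\nu_2)\le\mathrm{KL}(\mu|\nu_1).\tag{3.12}$$

Indeed, multiply a $W_\infty$-coupling by $r(y_1)$ and take the second marginal.

*(i)* Fix $w\in\operatorname{dom}E$ and put $K=\mathrm{KL}(w|\rho_n^1)$. We first trace $w$ backwards along the first solution. Let $\mu_{n-1}$ be the image of $w$ under the optimal map from $\rho_n^1$ to $\rho_{n-1}^1$. By Lemma 3.2,

$$\mathrm{KL}(\mu_{n-1}|\rho_{n-1}^1)\le K,\qquad G(w,\mu_{n-1})\le\tau K.$$

Repeated use of Lemma 3.6 gives $\mu_{n-2},\dots,\mu_0$. With $e_k=W_2(\mu_k,J_\tau\mu_{k-1})$ for $k\geq1$ and $e_0=0$, they satisfy

$$\mathrm{KL}(\mu_0|\nu_1)+\frac1{8\tau}\sum_{k=0}^{n-1}e_k^2\le K.\tag{3.13}$$

Next we go forwards along the second solution. We construct $z_0,\dots,z_{n-1}$ with

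$$W_2(z_k,\mu_k)\le(1-k/n)\delta+e_k,$$

starting with $z_0=\tilde\mu_0$ from (3.12). Given $z_k$, $k\le n-2$, choose $\bar z_k$ on a geodesic from $z_k$ to $\mu_k$ such that

$$W_2(z_k,\bar z_k)\le e_k+\frac\delta n,\qquad W_2(\bar z_k,\mu_k)\le\Big(1-\frac{k+1}n\Big)\delta.$$

By (2.5), $z_{k+1}=J_\tau\bar z_k$ has the required property.

Apply (3.7) with $\mu=z_k$ and $\mu'=\bar z_k$ in the first $n-1$ steps. In the last step apply (3.6) and (2.4). The result is

$$\mathrm{KL}(w|\rho_n^2)\le\mathrm{KL}(\mu_0|\nu_1)+\frac1{2\tau}\sum_{k=0}^{n-2}\Big(e_k+\frac\delta n\Big)^2+\frac1{2\tau}\Big(\sqrt{2\tau K}+e_{n-1}+\frac\delta n\Big)^2.$$

By the triangle inequality in $\mathbb R^{n+1}$ and (3.13),

$$\sqrt{\mathrm{KL}(w|\rho_n^2)}\le2\sqrt K+\sqrt K+\frac\delta{\sqrt{2t}}.$$

Since $(3x+c)^2-px^2\le c^2p/(p-9)$, the claim follows from (3.11).

*(ii)* Write $k_i(w)=\tau\,\mathrm{KL}(w|J_\tau\nu_i)$ and $M(p)=\sup_w[k_2(w)-p\,k_1(w)]$. Fix $w\in\operatorname{dom}E$ and put $k=k_1(w)$.

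Let $\mu$ be the image of $w$ under the optimal map from $J_\tau\nu_1$ to $\nu_1$. Take $\tilde\mu$ from (3.12), and let $z$ be its lift with respect to $J_\tau\nu_2$. Then $k_2(z)\le k$. By (3.5), both $G(w,\mu)$ and $G(z,\tilde\mu)$ are at most $k$. Two applications of (3.4) give

$$k_2(w)-k_2(z)\le G(w,\tilde\mu)-G(z,\tilde\mu),\qquad k_1(z)-k\le G(z,\mu)-G(w,\mu).$$

Adding these and using (2.4) twice, we obtain

$$k_2(w)\le k+\big[k_2(z)-k_1(z)\big]+2\delta\sqrt{2k}+\delta^2.\tag{3.14}$$

The bracket is at most $k$, so $M(p)<\infty$ for $p>2$. If $M(p')<\infty$ for some $p'>1$, then $k_1(z)\ge(k_2(z)-M(p'))/p'$, and the bracket is at most

$$(1-1/p')\,k+M(p')/p'.$$

Hence $M(p)<\infty$ for $p>2-1/p'$. By induction, $M(p)$ is finite for $p>1+1/j$ and every $j\geq1$, that is, for all $p>1$.

We may now take $p'=p$ in (3.14). This gives

$$\Big(1-\frac1p\Big)M(p)\le\delta^2+\sup_{k\ge0}\Big[2\delta\sqrt{2k}-\frac{(p-1)^2}pk\Big]=\delta^2\big(1+2q(q-1)\big).$$

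Therefore $M(p)\le2q^3\delta^2$, and (3.11) concludes the proof. ∎

**Remark.** For two point masses in $\mathbb R^d$, with $V=0$ and $n=1$, one has $R_q=q\delta^2/(2\tau)$. In contrast to Theorem 3.5, and to Markov kernels, point masses are not the worst case for large $q$.

To see this, let $d=2$. Put mass $e^{-8/\tau}$ at $y_1$ and the rest at $y_0$, where $0<\eta:=|y_1-y_0|<4$. By Lemma 3.1 there is $r$ such that, up to an additive constant,

$$-\tau\log J_\tau\nu=\min\Big\{\tfrac12|x-y_0|^2,\ \tfrac12|x-y_1|^2+r\eta-\tfrac12\eta^2\Big\}.$$

The mass sent to $y_1$ decreases in $r$. For fixed $r>\eta$ it equals $e^{-(r^2/2+o(1))/\tau}$ as $\tau\to0$. Hence $r\to4$, and the additive constant tends to zero.

Take $(y_0,y_1)=((0,0),(1,0))$ for $\nu_1$ and $((-\delta,0),(1,-\delta))$ for $\nu_2$. At $x=(5,5)$ the two limits are $24$ and $24+8\delta+O(\delta^2)$. Integrating near this point, we get

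$$\liminf_{\tau\to0}\tau R_q\ge8\delta-\frac{24}{q-1}+O(\delta^2).$$

For $\delta=6/q$ this is $24/q+O(q^{-2})$, whereas $q\delta^2/2=18/q$.

## 4 The Fast Diffusion Equation

The proof of Theorem 3.5 moves the initial datum along a geodesic while time advances, as in [6, 23]. We now apply this idea to the nonlinear equation $\partial_tu=\Delta u^m$ on $\mathbb R^d$. Let

$$1-\frac1d\le m<1,\qquad m>\frac d{d+2},\qquad\beta=\frac1{2-d(1-m)},\qquad E(u)=\frac1{m-1}\int u^m\,dx.\tag{4.1}$$

We use two groups of known facts.

**(F1)** The gradient flow $S_t$ of $E$ solves the equation and is a contraction semigroup on $\mathbb P_2$. For $t>0$ the measure $w=S_t\nu$ has a density with $w^m\in W^{1,1}$. The field $\theta=\nabla w^m/w$ is the minimal subgradient of $E$, and $-\theta$ is the right velocity of the flow. The norm $\|\theta\|_{L^2(w)}$ is bounded for $t$ in compact subsets of $(0,\infty)$ and $\nu$ in bounded sets. See [2, Theorems 11.2.1 and 11.2.5] and [19].

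**(F2)** For a bounded, compactly supported initial density the solution $u$ is smooth and positive for $t>0$, with $u\le C(d,m)t^{-d\beta}$. The function $P=\frac m{1-m}u^{m-1}$ satisfies

$$\partial_tP=(1-m)P\Delta P-|\nabla P|^2,\qquad\Delta P\le\frac{d\beta}t,\qquad\partial_tP\ge-\frac Pt.\tag{4.2}$$

The two inequalities are those of Aronson–Bénilan [3] and Bénilan–Crandall [4]; see also [22].

**Theorem 4.1.** *Assume (4.1). For $\nu_1,\nu_2\in\mathbb P_2$ and $t>0$, the densities $u_i=S_t\nu_i$ satisfy*

$$D_E(u_1|u_2)=\frac1{1-m}\int\big(u_2^m+m\,u_2^{m-1}(u_1-u_2)-u_1^m\big)\,dx\le\frac\beta{2t}\,W_2(\nu_1,\nu_2)^2.$$

*Equality holds for two point masses.*

*Proof.* Assume first that $\nu_2$ is as in (F2), and let $u(r)=S_r\nu_2$. Put $\gamma=(1-m)d\beta=2\beta-1$. From (4.2) we get

$$|\nabla P|^2\le\frac{2\beta P}r,\qquad|\partial_rP|\le\frac{CP}r,\qquad|\Delta P|\le\frac Cr.\tag{4.3}$$

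Thus $P$ and $\partial_rP$ grow at most quadratically in $x$, and $\nabla P$ at most linearly, locally uniformly in $r>0$.

Let $(\mu_s)$ be a geodesic from $\nu_2$ to $\nu_1$, of length $W$. Fix $0<t_0<t$, and for $r\in[t_0,t]$ put

$$s(r)=\frac{r^{2\beta}-t_0^{2\beta}}{t^{2\beta}-t_0^{2\beta}},\qquad w_r=S_r\mu_{s(r)},\qquad\theta_r=\frac{\nabla w_r^m}{w_r}.$$

By (F1) the curve $w_r$ is Lipschitz in $W_2$. Let $v_r$ be its tangent velocity field.

Contraction gives $W_2(w_{r+h},S_hw_r)\le(s(r+h)-s(r))W$. Test with $\zeta\in C_c^\infty$, divide by $h$ and let $h\downarrow0$. For a.e. $r$ we obtain

$$\Big|\int\nabla\zeta\cdot(v_r+\theta_r)\,dw_r\Big|\le s'(r)\,W\,\|\nabla\zeta\|_{L^2(w_r)}.$$

Both $v_r$ and $\theta_r$ lie in the $L^2(w_r)$-closure of such gradients. Hence $\xi_r=v_r+\theta_r$ satisfies $\|\xi_r\|_{L^2(w_r)}\le s'(r)W$.

Now consider

$$D(r)=D_E(w_r|u(r))=\int b\,dx,\qquad b=\frac{w_r^m}{m-1}+Pw_r+u^m\ge0.$$

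By (F1), (4.3) and the chain rule [2, Section 10.1.2], $D$ is absolutely continuous, and

$$D'=\int(\theta_r+\nabla P)\cdot v_r\,dw_r+\int\partial_rP\,dw_r+(1-m)\int|\nabla P|^2u\,dx.$$

Since $w_r^m,u^m\in L^1$ and $u\nabla P=-\nabla u^m$, the bounds (4.3) justify the integrations by parts

$$\int\theta_r\cdot\nabla P\,dw_r=-\int w_r^m\Delta P\,dx,\qquad\int|\nabla P|^2u\,dx=\int u^m\Delta P\,dx.$$

Put $g=\theta_r+\nabla P$, so that $v_r=\xi_r-g+\nabla P$. Inserting the equation for $P$ gives the usual relative entropy identity (cf. [16]) with an additional drift term:

$$D'=\int\big(g\cdot\xi_r-|g|^2\big)\,dw_r+(1-m)\int b\,\Delta P\,dx\le\frac14s'(r)^2W^2+\frac\gamma rD.$$

As $D(t_0)=0$, Gronwall's lemma yields

$$D(t)\le\frac{t^\gamma W^2}4\int_{t_0}^ts'(r)^2r^{-\gamma}dr=\frac{\beta\,t^\gamma W^2}{2(t^{2\beta}-t_0^{2\beta})}.$$

Letting $t_0\to0$ proves the estimate.

A general $\nu_2$ is a $W_2$-limit of data as in (F2). At time $t$ the corresponding functions $\sqrt P$ are uniformly Lipschitz and bounded away from zero. They are locally bounded because the densities are tight. Hence the densities converge locally uniformly to $S_t\nu_2>0$, and Fatou's lemma applies.

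Finally, for $\nu_i=\delta_{y_i}$ the solutions are translates of the Barenblatt profile, with $P_i=c(t)+\beta|x-y_i|^2/(2t)$. Then

$$D_E(u_1|u_2)=\int P_2\,(u_1-u_2)\,dx=\frac{\beta|y_1-y_2|^2}{2t}.\qquad ∎$$

## 5 First-Order Regularisers

We now show that convexity of $E$ in the usual sense is not sufficient for (1.4). For the total variation, $D_E(u_1,u_2)$ denotes $\langle p_1-p_2,u_1-u_2\rangle$, where $p_i$ are the subgradients from the optimality conditions, as in [7, (2.27)].

**Theorem 5.1.** *Let $\Omega$ be a bounded interval and let $E$ be one of the functionals (1.3). There is no constant $C$ such that*

$$\epsilon D_E(u_1,u_2)\le C\,W_2(\nu_1,\nu_2)^2\tag{5.1}$$

*for all $\epsilon>0$, all $\nu_1,\nu_2\in\mathbb P_2$ and all corresponding minimisers $u_1,u_2$ of (1.1).*

Each of these functionals is homogeneous under dilations. A dilation of $\Omega$ therefore changes $\epsilon$ but not $C$, and we may choose the interval freely. The proof occupies the rest of this section.

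### 5.1 Total Variation

Let $\Omega=(-4,4)$, $\epsilon=1/3$ and $\nu_a=\frac12(\delta_{-a}+\delta_a)$, where $a\le\sqrt3$ is close to $\sqrt3$. Define $\ell=\ell(a)$ by

$$(a+\ell)^2(2\ell-a)=2.$$

Then $\ell(\sqrt3)=1$ and $\ell'=(a-\ell)/(2\ell)>0$. Put $\varphi_a=\frac12((|x|-a)^2-\ell^2)$.

For $x\geq0$, the function $3\int_0^x\varphi_a$ increases to $2\ell^3-1\le1$ at $x=a-\ell$ and then decreases to $-1$ at $x=a+\ell$. It returns to $0$ before $x=4$. Let $z_a$ agree with this function up to that last zero and vanish afterwards, and extend $z_a$ as an odd function. Then $|z_a|\le1$ and $\epsilon z_a'\le\varphi_a$. Every density $w$ of bounded variation therefore satisfies

$$\epsilon|Dw|(\Omega)\ge\epsilon\int z_a\,dDw\ge-\int\varphi_a w\,dx.$$

Equality holds for the uniform density $u_a$ on $(-a-\ell,a+\ell)$. For $a=\sqrt3$ it also holds for the density $u_*$ equal to $1/4$ on $\{\,||x|-\sqrt3|<1\}$. By Lemma 2.1 these are minimisers of (1.1) for $\nu_a$, with subgradients $-z_a'$.

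All contributions to $D_E(u_*,u_a)=\int(z_{\sqrt3}-z_a)\,d(Du_*-Du_a)$ are nonnegative. Keeping only the two inner jumps of $u_*$, we find for some $c>0$

$$D_E(u_*,u_a)\ge1-\ell^3\ge c\,(\sqrt3-a)=c\,W_2(\nu_{\sqrt3},\nu_a).$$

This contradicts (5.1) as $a\uparrow\sqrt3$. In fact it excludes every power of $W_2$ greater than one.

### 5.2 A Necessary Condition

For the Dirichlet energy and the Fisher information, the second variation at a positive density $u$ is, respectively,

$$E''(u)[\zeta]=\int(\zeta')^2dx,\qquad E''(u)[\zeta]=2\int\frac{(\zeta'-\zeta u'/u)^2}u\,dx.$$

**Lemma 5.2.** *Let $E$ be one of these two functionals and assume (5.1). Let $\nu$ have compact support in $\Omega$, and let $u=J_\epsilon\nu$ be positive and Lipschitz on $\overline\Omega$. Suppose that the optimal map from $u$ to $\nu$ is constant on an open interval $I$. Then*

$$\int\frac{j^2}u\,dx\le C\epsilon\,E''(u)[j']\qquad\text{for all }j\in C_c^\infty(I).\tag{5.2}$$

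*Proof.* Let $F$ be the distribution function of $u$, and $Q$ the quantile function of $\nu$. Define the Lipschitz function $h$ on $[0,1]$ by $h\circ F=j/u$. Write $h=h_1-h_2$ with $h_i$ Lipschitz and nondecreasing.

For small $r>0$ let $\nu_r^i\in\mathbb P_2$ have the quantile function $Q+rh_i$. Let $u_r^i$ be a corresponding minimiser, which exists by the direct method, and let $F_r^i$ be its distribution function. With $N=\int j^2/u\,dx$ we have $W_2(\nu_r^1,\nu_r^2)^2=r^2N$.

By (5.1), $D_E(u_r^i|u)\to0$ as $r\to0$. In the two cases this quantity equals

$$\tfrac12\int\big((u_r^i-u)'\big)^2dx,\qquad 4\int u\,\Big(\big(\sqrt{u_r^i/u}\big)'\Big)^2dx.$$

As all masses equal one, it follows that $u_r^i\to u$ in $H^1(\Omega)$. In particular $u_r^i>0$ for small $r$.

The first variation in the direction $j'$ [21, Proposition 7.17] gives

$$\epsilon\langle E'(u_r^i),j'\rangle=\int\big(x-(Q+rh_i)\circ F_r^i\big)\,j\,dx.$$

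For small $r$, the functions $Q\circ F_r^1$ and $Q\circ F_r^2$ are equal to the same constant on the support of $j$. Subtracting, we obtain

$$\epsilon\langle E'(u_r^1)-E'(u_r^2),j'\rangle=-rN+o(r).\tag{5.3}$$

On the other hand, with $\zeta=j'$,

$$\langle E'(u_r^1)-E'(u_r^2),\zeta\rangle^2\le D_E(u_r^1,u_r^2)\,\big(E''(u)[\zeta]+o(1)\big).\tag{5.4}$$

For the Dirichlet energy this is the Cauchy–Schwarz inequality. For the Fisher information put $s_i=(\log u_r^i)'$. The pairing is $\int(s_1-s_2)(2\zeta'-(s_1+s_2)\zeta)\,dx$, and $D_E=\int(s_1-s_2)^2(u_r^1+u_r^2)\,dx$. So (5.4) follows from Cauchy–Schwarz with the weight $u_r^1+u_r^2$.

Combining (5.1), (5.3) and (5.4) gives $N^2\le C\epsilon N E''(u)[j']$. ∎

### 5.3 Dirichlet Regularisation

On $\Omega=(-3,3)$ let

$$g(x)=\frac{x^4}{24}-\frac38(|x|-1)_+^3,\qquad\varphi=g''=\frac{x^2}2-\frac94(|x|-1)_+.$$

Since $4x^3\ge27(x-1)^2$ for $x\geq1$, we have $g\ge0$. Moreover $g'(\pm3)=0$.

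For $\eta>0$ put $\epsilon=\int(g+\eta)\,dx$ and $u=(g+\eta)/\epsilon$. Then $u$ minimises $\epsilon E(u)+\int\varphi u\,dx$. By Lemma 2.1 it solves (1.1) for a datum supported in $\{0,\pm9/4\}$, and the optimal map vanishes on $(-1,1)$.

Inequality (5.2) becomes

$$\int\frac{j^2}{g+\eta}\,dx\le C\int(j'')^2dx.$$

If $j(0)\ne0$, the left-hand side diverges as $\eta\to0$. This is a contradiction.

### 5.4 Fisher Information

Let $\Omega=(-4a,4a)$ with $a$ large, let $\epsilon=1/8$, and put $\varphi=\frac12(x^2+1)-k(|x|-a)_+$. For $u=\psi^2$ with $\psi\geq 0$,

$$\epsilon E(u)+\int\varphi u\,dx=\int\Big(\tfrac12(\psi')^2+\varphi\psi^2\Big)dx.$$

Under the constraint $\int\psi^2=1$, the minimum is attained by the Neumann ground state, which is positive and even.

The minimum value depends continuously on $k$, and it is positive for $k=0$. For $k=3a$ we have $\varphi=\frac12(x-3a)^2+\frac12-\frac32a^2$ on $x>a$, so the minimum is negative for large $a$. Choose $k\in(0,3a)$ such that it is zero.

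On $(-a,a)$ the ground state is then an even solution of $\psi''=(x^2+1)\psi$. Hence $u$ is a multiple of $e^{x^2}$ there. By Lemma 2.1, $u$ solves (1.1) for a datum supported in $\{0,\pm k\}$, and the optimal map vanishes on $(-a,a)$. Inequality (5.2) becomes

$$\int j^2e^{-x^2}dx\le\frac C4\int(j''-2xj')^2e^{-x^2}dx.$$

Take $j\in C_c^\infty(-a,a)$ equal to one on $[-a+1,a-1]$, with derivatives bounded independently of $a$. As $a\to\infty$, the left-hand side tends to $\sqrt\pi$ and the right-hand side to zero. This completes the proof of Theorem 5.1. ∎

## 6 Conclusions

The JKO scheme for the entropy, on $\mathbb R^d$ or on a bounded convex domain, satisfies a dimension-free log-Harnack inequality for all step sizes. On $\mathbb R^d$ its self-similar solutions determine the exact constant. For a single step, the quadratic stability estimate of [7] holds for the two regularisers of order zero and fails, already in one dimension, for the three of first order.

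We have not settled three related questions:

- whether (3.10) holds uniformly in $n$ for $1<p\le9$;
- how the best constant in Theorem 3.7(ii) grows with $q$;
- whether Theorem 4.1 has a counterpart for the porous medium equation, where our argument would need the opposite one-sided bound on the Laplacian of the pressure.
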